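\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\Pb}{\operatorname{\mathbb P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mar}{\mathrm{MAR}}
\newcommand{\an}{\mathrm{AN}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Minimax testing of selection on observables\\ in large tables with refreshment samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A refreshment sample makes selection on observables (missing at random, MAR) testable in a panel with attrition. We determine which violations can be detected when the first- and second-period variables take $A$ and $B$ values and the cell probabilities are unrestricted. With $n$ panel units and $n_r\le n$ refreshment units, the minimax separation rate is
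\[
\frac{B^{1/4}}{n_r^{1/2}}+\frac{B^{1/2}}{n_r^{1/2}n^{1/4}}+\frac{\sqrt{A(A+B)}}{n\log n}.
\]
Our bounds agree up to constants, except near one meeting point of the regimes, where they differ by at most $\sqrt{\log n}$. The lower bound holds within the additively nonignorable model, while the test requires only overlap. The rate contains an interaction $\sqrt{AB}/(n\log n)$ that arises neither in two-sample testing nor in estimating a mean under MAR. For samples of comparable size, MAR can be tested with uniform consistency if and only if $B=o(n^{3/2})$ and $A(A+B)=o(n^2\log^2n)$. The result extends to any fixed number of waves.
\end{abstract}

\section{Introduction}

The usual correction for panel attrition is inverse probability weighting (IPW), which is justified when dropout depends only on variables that have already been recorded. The panel itself carries no evidence about this MAR assumption. A fresh cross-section from the second period does, because under MAR it has the same distribution as the reweighted stayers (Hirano et al., 2001; Deng et al., 2013).

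Franguridi and Kapteyn (2026) turn this observation into a test. Their statistic is the squared Hellinger distance between the distributions fitted under MAR and under additive nonignorability (AN), and they derive its limit at a fixed null distribution in a parametric model. In their application, four variables are coarsened to three levels each, and even then 7,432 stayers are spread over 6,561 cells. MAR is credible only when the conditioning variables are rich, and richer variables make the table sparser. How rich can they be before MAR ceases to be testable, and which violations remain visible?

We answer these questions for arbitrary $A\times B$ tables. The separation rate has three sources. The first is the noise of an ordinary two-sample comparison. The second, $A/(n\log n)$, is the cost of not knowing the retention probabilities. The third, $\sqrt{AB}/(n\log n)$, arises because under MAR a few unseen rows can imitate a violation that is spread over all columns. This term can exceed the other two by a power of $n$, and it can make testing impossible on its own. For example, let $n_r=n$, $A=n^{0.8}$ and $B=n^{1.3}$. Then two-sample testing is consistent and any given bounded second-period mean can be estimated consistently under MAR, yet no test of MAR is uniformly consistent.

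The closest results concern these first two problems separately. The two-sample rate is due to Paninski (2008), Chan et al.\ (2014), Bhattacharya and Valiant (2015), and Diakonikolas and Kane (2016). For a scalar mean with a discrete confounder, Zeng et al.\ (2024) prove the lower bound $A/(n\log n)$, and Tan and Syrgkanis (2026) attain it. These results cannot simply be combined. Treating an IPW error of size $A/n$ as arbitrary contamination in the tolerant test of Canonne et al.\ (2022) costs $(A/n)^{1/2}(B/n)^{1/4}$ when $B\le n$, which exceeds $\sqrt{AB}/n$ by the factor $(n/B)^{1/4}$. Minimax tests of other missingness hypotheses are studied by Berrett and Samworth (2023) for missingness completely at random and by Simas et al.\ (2026) for fixed state spaces.

We borrow Chebyshev bias correction and moment matching from Wu and Yang (2016, 2019), and pilot rescaling from Diakonikolas and Kane (2016). Two ingredients are specific to the present problem. The lower bound uses the fact that a second-period discrepancy with no panel counterpart satisfies every polynomial identity implied by MAR. The test weights each column by an unbiased estimate of a matrix function that measures how many unseen rows feed that column. Encoding a sum of ratios in the spectrum of a matrix was suggested by span programs in quantum computing (see Ito and Jeffery, 2019).

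Section~\ref{sec:fw} sets out the model. Section~\ref{sec:test} states the main result and analyzes the test. Section~\ref{sec:lb} proves the lower bounds, Section~\ref{sec:long} treats longer panels, and Section~\ref{sec:con} concludes. The Appendix proves three lemmas.

\section{Framework}\label{sec:fw}

Let $(Z_1,Z_2)$ have probability table $f$ on $\{1,\dots,A\}\times\{1,\dots,B\}$, with marginals $f_1,f_2$. We call the values of $Z_1$ rows and those of $Z_2$ columns. Let $S=1$ indicate a stayer, and write
\[
p(a,b)=\Pb(S=1\mid Z_1=a,Z_2=b),\qquad \pi_a=\Pb(S=1\mid Z_1=a).
\]
The data are $n$ independent copies of $(Z_1,S,SZ_2)$ and an independent refreshment sample of $n_r$ draws from $f_2$.

\begin{assumption}\label{ass}
(i) $A,B,n\ge2$ and $1\le n_r\le n$. (ii) For a known $\eta\in(0,1)$, $p(a,b)\ge\eta$ for all $a,b$.
\end{assumption}

Part (i) says that the refreshment sample is no larger than the panel, and part (ii) is overlap. The table $f$ is unrestricted and may have empty cells.

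A law $P=(f,p)$ satisfies MAR if $p(a,b)$ does not depend on $b$. It satisfies AN if $p(a,b)=\exp\{k_1(a)+k_2(b)\}$ for some $k_1,k_2$. IPW targets the table $f_\mar(a,b)=f(a,b)p(a,b)/\pi_a$, whose second marginal we denote by $t$. We measure a violation of MAR by
\[
\Delta(P)=\frac12\sum_b|t(b)-f_2(b)|\qquad\text{or}\qquad
T(P)=\frac12\sum_{a,b}\Big(\sqrt{f(a,b)}-\sqrt{f_\mar(a,b)}\Big)^2 .
\]
Thus $\Delta$ is the largest bias of IPW for the probability of a second-period event. Under AN, $T$ is the population version of the statistic of Franguridi and Kapteyn (2026).

Fix $\alpha\in(0,1/3)$. Let $\eps^*$ be the infimum of $\eps$ for which some test has size at most $\alpha$ over all MAR laws and power at least $1-\alpha$ over all AN laws with $\Delta\ge\eps$. Define $\eps_T^*$ in the same way with $T$ in place of $\Delta$. Unless stated otherwise, the positive constants $c,C$ depend only on $\eta$ and $\alpha$, and may change between occurrences.

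\begin{lemma}\label{lem:TD}
Under AN, $T\le\frac18\log(1/\eta)\,\Delta$. Consequently $\eps_T^*\le C\eps^*$.
\end{lemma}

\begin{proof}
We have $(\sqrt x-\sqrt y)^2\le\frac14(x-y)\log(x/y)$ and $\log(f/f_\mar)=\log\pi_a-k_1(a)-k_2(b)$. The two tables have the same first marginal, so $T\le\frac18\sum_b\{t(b)-f_2(b)\}k_2(b)$. The range of $k_2$ has length at most $\log(1/\eta)$.
\end{proof}

\section{Testing procedure}\label{sec:test}

\subsection{Separation rate}

Put $B_*=B\wedge n$ and
\[
\eps_0=\Big(\frac{B}{n_r\sqrt{B_*}}\Big)^{1/2},\qquad
\eps_1=\frac{\sqrt{A(A+B)}}{n},\qquad
\rho=\eps_0+\frac{\eps_1}{\log n}.
\]

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(i)] $c(1\wedge\rho)\le\eps^*\le C(\eps_0+\eps_1/\sqrt{\log n})$.
\item[(ii)] For each $\delta\in(0,1)$ there is $C_\delta=C_\delta(\eta,\alpha)$ such that $\eps^*\le C_\delta\,\rho$, unless
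\begin{equation}\label{eq:window}
n^{-\delta}<A/B<n^{\delta}\quad\text{and}\quad \eps_0<\eps_1<n^\delta\eps_0 .
\end{equation}
\item[(iii)] The upper bounds also hold for $\eps_T^*$. So does the lower bound if $A\ge B$ or $B\ge4n$.
\end{enumerate}
The tests that attain the upper bounds control size at every law with $\Delta=0$, and their power guarantee for $\Delta$ holds without the AN restriction.
\end{theorem}

The window \eqref{eq:window} is the region where $\eps_0$, $A/n$ and $\sqrt{AB}/n$ all nearly coincide. When $n_r\asymp n$, it surrounds the single point $A\approx B\approx n^{2/3}$. Part (iii) covers the common case in which the same variables are recorded in both periods. It shows that the uniform rate in $T$ is $n_r^{-1/2}$ even for a $2\times2$ table, although the Hellinger statistic is $O_p(1/n_r)$ at a fixed regular null distribution. The hard tables in that case are the highly persistent ones.

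\begin{proof}
The lower bounds follow from Propositions~\ref{prop:two} and~\ref{prop:rare} and Lemma~\ref{lem:TD}. Proposition~\ref{prop:rare} is needed only when $n$ is large, $A\ge\sqrt n$ and $B\le n^2$, because otherwise $1\wedge\rho\le C(1\wedge\eps_0)$.

Since $\eps^*\le1$, for the upper bounds we may assume that $n_r$ is large, $\eps_0\le1$ and $\eps_1\le\log n$. If $A<\sqrt n$, add empty rows until $A=\lceil\sqrt n\rceil$, after which $\eps_1\le C\eps_0$. We now apply Proposition~\ref{prop:up}, using the notation of Section~\ref{sec:stat}. Its condition \eqref{eq:L} always holds for $L=1$. This proves (i), and also (ii) whenever $\eps_1\le C\eps_0$.

In the remaining cases of (ii), take $L=\lceil\delta K\rceil$, so that $e^{64L}\le e^{64}n^{\delta/100}$. If $\eps_1\ge n^\delta\eps_0$, then $\tau/\tau_0\ge cn^{2\delta}/\log^2n$. If $\min(A/B,B/A)\le n^{-\delta}$, then
\[
\frac{\theta^2A}{B_*}=\frac B{B_*}\min\Big(\frac AB,\frac BA\Big)\le n^{-\delta/2}\log n,
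\]
where we use $\sqrt{AB}\le n\log n$ when $B>n$. In both cases \eqref{eq:L} holds for large $n$. Lemma~\ref{lem:TD} transfers the upper bounds to $T$.
\end{proof}

\begin{corollary}\label{cor}
(i) Suppose $n_r\asymp n$. There are tests whose size tends to zero and whose power tends to one uniformly over AN laws with $\Delta\ge\eps$, for every fixed $\eps>0$, if and only if
\[
B=o(n^{3/2})\qquad\text{and}\qquad A(A+B)=o(n^2\log^2n).
\]
The same holds with $T$ in place of $\Delta$.

(ii) Suppose $Z_1$ can take infinitely many values. There is $c=c(\eta)$ such that, at every sample size, the infimum of the power of any test over AN laws with $T\ge c$ is at most its size.
\end{corollary}

\begin{proof}
The conditions in (i) say that $\rho\to0$. Apply Theorem~\ref{thm} with $\delta=1/10$. Inside the window, $A\le n\log n$ gives $B\le n^{1.1}\log n$ and hence $\eps_1<n^{0.1}\eps_0\to0$. So $\eps^*\to0$ for each $\alpha$, and we let $\alpha$ decrease slowly. Conversely, if $\rho\not\to0$, then along a subsequence either $B\ge cn^{3/2}$, or $\eps_1\ge c\log n$ with $A\ge\sqrt n$ and $B\le n^2$. Propositions~\ref{prop:two} and~\ref{prop:rare} then bound $\eps_T^*$, and hence $\eps^*$, away from zero.

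For (ii), regard the test as one that receives $n'$ observations in each sample and discards the excess. Apply Proposition~\ref{prop:rare} with $A=(n')^2$ and $B=2$, and let $n'\to\infty$.
\end{proof}

Part (ii) is in the spirit of Robins and Ritov (1997) and Shah and Peters (2020). Part (i) locates the table size at which this impossibility sets in.

\subsection{Test statistic}\label{sec:stat}

Let
\[
\kappa=\frac n{n_r},\quad \nu=\frac n{26},\quad \phi=\frac{B_*}n,\quad \theta=1\wedge\frac BA,\quad \xi=n^{1/50},\quad K=\lfloor10^{-4}\log n\rfloor,
\]
and fix an integer $1\le L\le K$. Take 13 disjoint folds from the panel and 3 from the refreshment sample, with independent Poisson sizes of means $\nu$ and $\nu/\kappa$, respectively. If the data run out, which has probability $O(1/n_r)$, do not reject. We may therefore treat the cell counts in all folds as independent Poisson variables. Each family of counts below comes from a fold of its own. Write
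\[
w_{ab}=\nu f(a,b)p(a,b),\quad w_a=\sum_bw_{ab},\quad w_{\cdot b}=\sum_aw_{ab},\quad
s_b=\sum_a\frac{w_{ab}}{w_a+1/L}.
\]
Note that $\sum_bs_b\le A$.

\emph{Corrected IPW.} Let $\mathcal T_K$ be the Chebyshev polynomial of degree $K$, and define
\[
Q(w)=\frac{1-\mathcal T_K(1-w/K)}{Kw}=\sum_{j\ge0}\ell(j)\frac{w^j}{j!},\qquad h(j)=\frac{1-\ell(j+1)}{j+1}.
\]
Let $R_a$ count the units in row $a$, $N_a'$ the stayers in row $a$, $N_{ab}$ the stayers in cell $(a,b)$, and $M_b$ the refreshment units in column $b$. Set
\[
\hat r_a=R_ah(N_a'),\qquad \hat D_b=\sum_a\hat r_aN_{ab}-\kappa M_b .
\]
We form three independent copies $\hat D^{(1)},\hat D^{(2)},\hat D^{(3)}$.

\begin{lemma}\label{lem:ipw}
The mean of $\hat D_b$ is $D_b=\nu\{t(b)-f_2(b)\}-\beta_b$, where
\[
|\beta_b|\le C\sum_a\frac{w_{ab}}{1+Kw_a}.
\]
In particular, $|\beta_b|\le Cs_b/L$ and $\sum_b|\beta_b|\le CA/K$. For all $x\in\mathbb R^B$,
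\[
\Var\Big(\sum_bx_b\hat D_b\Big)\le\sum_bx_b^2V_b,\qquad V_b=C(\kappa w_{\cdot b}+50^Ks_b).
\]
\end{lemma}

\emph{Pilot scales.} From one fold, count the stayers $N_{\cdot b}$ in column $b$. From another, compute $G_b=\sum_aN_{ab}/\sum_{b'}N_{ab'}$, with $0/0=0$. Put
\[
H_b=1+\phi N_{\cdot b}+\theta G_b,\qquad \lambda_b=\theta/H_b\in(0,1].
\]

\emph{Column weights.} The bias $\beta_b$ may be concentrated in a few columns, so we would like to weight column $b$ by $1/(H_b+\theta s_b)$. When $L\asymp\log n$, however, $s_b$ can be dominated by rows that are unlikely to appear in the sample at all. We therefore estimate a substitute for this weight without bias.

For $\lambda\in(0,1]$ and $v,w\in\mathbb R^A$, let $\mathsf M$ be the matrix indexed by $0,1,\dots,A$ whose only nonzero entries are
\[
\mathsf M_{00}=\lambda\sum_av_a,\qquad \mathsf M_{0a}=-\lambda v_a,\qquad \mathsf M_{a0}=-w_a,\qquad \mathsf M_{aa}=w_a .
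\]
Define
\[
\Phi(x)=\sum_{j\ge0}\frac{(-Lx)^j}{(2j+3)!},\qquad W(v,w;\lambda)=[\Phi(\mathsf M)]_{00}.
\]
Using two new folds, obtain $\hat W_b$ from the power series of $W(v,w;\lambda_b)$ by replacing $v_a^j$ and $w_a^j$ with the $j$th falling factorials of $N_{ab}$ and $N_a'$. Only finitely many terms are nonzero.

\begin{lemma}\label{lem:w}
Conditionally on the pilot folds, $W_b=\E\hat W_b$ satisfies
\[
\frac c{1+\lambda_bs_b}\le W_b\le\frac C{1+\lambda_bs_b},
\]
and for all $x\in\mathbb R^B$,
\[
\Var\Big(\sum_bx_b\hat W_b\Big)\le\sum_bx_b^2\psi_b,\qquad \psi_b=Ce^{64L}\lambda_b^2s_b .
\]
The constants are absolute.
\end{lemma}

\emph{Decision.} Let
\[
\hat U=\sum_b\frac{\hat W_b\hat D_b^{(1)}\hat D_b^{(2)}}{H_b},\qquad
\tau_0=\frac{\kappa n}{\sqrt{B_*}},\qquad \tau_1=\frac A{\theta KL},\qquad \tau=\tau_0+\tau_1 .
\]
For a sufficiently large constant $C_*=C_*(\eta,\alpha)$, reject MAR if $\hat U>C_*\tau$ or if
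\begin{equation}\label{eq:spike}
\max_b\ \min_{i\le3}\ \lambda_b(\hat D_b^{(i)})^2/H_b>\tau/\xi^3 .
\end{equation}
The second rule catches violations that are concentrated in a few columns, where the noise in $\hat W_b$ does not average out.

\subsection{Size and power}

\begin{proposition}\label{prop:up}
Suppose that $n_r$ exceeds a constant, $A\ge\sqrt n$, $\eps_1\le\log n$, and
\begin{equation}\label{eq:L}
e^{64L}\min\{L,\ \theta^2A/B_*\}\le e^{64}\,\tau^2/\tau_0^2 .
\end{equation}
Then the test rejects with probability at most $\alpha$ if $\Delta=0$, and with probability at least $1-\alpha$ if $\Delta\ge C(\eps_0+\eps_1/\sqrt{KL})$.
\end{proposition}

\begin{proof}
For large $n$ we have $B\le n^2$ and $\tau\ge\sqrt n=\xi^{25}$. Also, $\xi$ exceeds any fixed multiple of $e^{64K}$ or $\log^2n$.

\emph{Step 1: the pilot event.} With probability at least $1-\alpha/2$,
\begin{equation}\label{eq:pilot}
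\sum_bH_b\le3B,\qquad \max_b\frac{w_{\cdot b}}{H_b}\le\frac\xi\phi,\qquad \max_b\lambda_bs_b\le\xi,\qquad
\sum_b(1+\psi_b)\Big(\frac{\kappa w_{\cdot b}}{H_b}\Big)^2\le C\tau^2 .
\end{equation}
The first bound holds when the pilot fold has at most $n$ units, since $\sum_bG_b\le A$.

The variable $G_b$ is a sum of independent $[0,1]$-valued terms, and
\[
\E G_b=\sum_a\frac{w_{ab}}{w_a}(1-e^{-w_a})\ge\sum_a\frac{w_{ab}}{1+w_a}\ge\frac{s_b}L .
\]
For $X=G_b$ or $N_{\cdot b}$, the Chernoff bound gives $\E X\le24(1+X)\log n$ with probability at least $1-n^{-3}$. Since $H_b\ge\phi(1+N_{\cdot b})$ and $H_b\ge\theta(1+G_b)$, the second and third bounds follow by a union bound.

For the last bound, let $X_b=w_{\cdot b}^2/(1+\phi N_{\cdot b})^2$. The Poisson inverse moments give $\E X_b\le\min(w_{\cdot b}/\phi,\,2/\phi^2)$, so $\kappa^2\sum_b\E X_b\le\tau_0^2$. From $\psi_b\le Ce^{64L}\theta^2s_b$ we get
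\[
\kappa^2\sum_b\E\psi_bX_b\le Ce^{64L}(\theta^2A/B_*)\tau_0^2 .
\]
Alternatively, $\psi_b\le Ce^{64L}s_b/(1+G_b)$. This bound is independent of $X_b$, and $\E(1+G_b)^{-1}\le6/\E G_b$ by Chebyshev's inequality. So the same sum is also at most $Ce^{64L}L\tau_0^2$. Now use \eqref{eq:L} and Markov's inequality.

From here on, condition on pilot folds that satisfy \eqref{eq:pilot}. Put
\[
y_b=D_b^2/H_b,\qquad z_b=V_b/H_b,\qquad U=\E\hat U=\sum_bW_by_b .
\]
Then $\psi_b\le\xi^2\lambda_b$, $W_b\ge c/\xi$, $s_b/H_b\le\xi/\theta$, and $z_b\le C\kappa w_{\cdot b}/H_b+\xi s_b/H_b$. Since
\[
\sum_b(1+\psi_b)(\xi s_b/H_b)^2\le2\xi^5A/\theta\le\xi^6\tau\le\tau^2,
\]
we obtain the first of the bounds
\begin{equation}\label{eq:z}
\sum_b(1+\psi_b)z_b^2\le C\tau^2,\qquad \max_b\lambda_bz_b\le C\xi^2n^{-1/4}\tau .
\end{equation}
For the second, $\lambda_bz_b\le C\xi\theta\tau_0/\sqrt{B_*}+\xi^2$. Moreover $\theta/\sqrt{B_*}\le n^{-1/4}$, as is seen by treating $B\ge\sqrt n$ and $B<\sqrt n\le A$ separately.

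\emph{Step 2: variance of $\hat U$.} Write $\hat D^{(i)}=D+e_i$ and $\Omega=\operatorname{diag}(\hat W_b/H_b)$. In
\[
\hat U=D'\Omega D+D'\Omega e_1+D'\Omega e_2+e_1'\Omega e_2
\]
the four terms are uncorrelated. Apply Lemma~\ref{lem:w} to the first and Lemma~\ref{lem:ipw} conditionally to the others. With \eqref{eq:z}, this gives
\[
\Var\hat U\le\sum_b\psi_by_b^2+\sum_b(W_b^2+\psi_b)(2y_bz_b+z_b^2)\le2\sum_b\psi_by_b^2+C\tau(\tau+U).
\]
If
\begin{equation}\label{eq:flat}
\max_b\lambda_by_b\le4\tau/\xi^3,
\end{equation}
then $\psi_by_b^2\le4\tau y_b/\xi\le C\tau W_by_b$. Hence $\Var\hat U\le C\tau(\tau+U)$ under \eqref{eq:flat}.

\emph{Step 3: the second rule.} Let $q_b$ be the probability that $\lambda_b(\hat D_b-D_b)^2/H_b\ge\tau/(4\xi^3)$. Then $q_b\le4\xi^3\lambda_bz_b/\tau$. By \eqref{eq:z}, $\max_bq_b\le C\xi^5n^{-1/4}$ and $\sum_bq_b^2\le C\xi^6$. Therefore $\sum_bq_b^3\le C\xi^{11}n^{-1/4}\to0$.

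\emph{Step 4: size.} If $\Delta=0$, then $D=-\beta$ and
\[
\lambda_by_b\le C(\lambda_bs_b)^2/\theta\le C\xi^2KL\tau_1/A\le\tau/(4\xi^3).
\]
So \eqref{eq:flat} holds, and \eqref{eq:spike} has probability at most $\sum_bq_b^3$. Also $W_b/H_b\le C/(\theta s_b)$, so Lemma~\ref{lem:ipw} gives
\[
U\le\frac C{\theta L}\sum_b|\beta_b|\le C\tau_1 .
\]
By Chebyshev's inequality, $\Pb(\hat U>C_*\tau)\le\alpha/4$ for large $C_*$.

\emph{Step 5: power.} If \eqref{eq:flat} fails at some $b$, then \eqref{eq:spike} holds with probability at least $1-3q_b$. Suppose instead that \eqref{eq:flat} holds. We have $\sum_bH_b/W_b\le C\sum_b(H_b+\theta s_b)\le CB$ and $\|D\|_1\ge2\nu\Delta-CA/K\ge\nu\Delta$. By the Cauchy--Schwarz inequality, $U\ge cn^2\Delta^2/B$. On the other hand,
\[
B\tau/n^2\le\eps_0^2+\eps_1^2/(KL).
\]
Thus $U/\tau$ exceeds any prescribed constant once the constant in the separation is large. Step 2 and Chebyshev's inequality give $\Pb(\hat U\le C_*\tau)\le\alpha/4$.
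\end{proof}

\section{Lower bounds}\label{sec:lb}

Let $\vartheta=\eta^{-1/3}$ and $\zeta=(\vartheta-1)/(\vartheta+1)$. We use two devices.

\emph{Tilting.} Start from a MAR law with all $\pi_a\in[\vartheta^{-2},\vartheta^{-1}]$. Let $g(b)>0$ satisfy $\max g/\min g\le\vartheta$, and put $\bar g(a)=\E[g(Z_2)\mid Z_1=a]$, with $\bar g(a)=g(1)$ in an empty row. The law
\[
f^g(a,b)=f(a,b)g(b)/\bar g(a),\qquad p^g(a,b)=\pi_a\bar g(a)/g(b)
\]
satisfies AN and Assumption~\ref{ass}. It generates the same panel data as the original law, and its IPW table is $f$.

\emph{Unnormalized tables.} A nonnegative table $F$ of total mass $\Lambda$ represents $f=F/\Lambda$. We give the statistician a Poisson$(\Lambda)$ panel and a Poisson$(\Lambda/\kappa)$ or Poisson$(\Lambda)$ refreshment sample, so that the counts are independent given the table. Each such table contains a \emph{ballast} cell, in its own row and column, whose mass is a large multiple of $n$. The samples then contain at least $n$ and $n_r$ units with high probability, and any test for fixed sample sizes can be applied. Retention is $1/\vartheta$ unless stated otherwise.

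\subsection{The two-sample term}

The constructions in this subsection are adapted from Paninski (2008) and Diakonikolas and Kane (2016) so that the alternatives satisfy AN and overlap.

\begin{proposition}\label{prop:two}
$\eps^*\ge c(1\wedge\eps_0)$. If $A\ge B$ or $B\ge4n$, then also $\eps_T^*\ge c(1\wedge\eps_0)$.
\end{proposition}

\begin{proof}
Label the columns in pairs $(j,\pm)$, $j\le J$. Let $\sigma_j$ be independent uniform signs and $h=c(1\wedge\eps_0)$. It suffices to find random null and alternative laws whose data distributions are close in total variation, with the alternatives separated with high probability.

Suppose $B<4n$, and take $J=\lfloor B/2\rfloor$ and fixed sample sizes. Under the null there is a single uniform row. Under the alternative, tilt it by $g(j,\pm)=1\pm\sigma_jh$, so that $\Delta=h/2$. Only the refreshment sample changes, and the $\chi^2$ divergence of its mixture from the null is at most
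\[
\cosh(n_rh^2/J)^J-1\le\exp\{n_r^2h^4/(2J)\}-1 .
\]
This is small for small $c$.

If in addition $A\ge B$, we can instead let $Z_1$ be uniform on the labels $(j,\pm)$ and obtain $Z_2$ by flipping the sign with probability $h$. Tilt by $g(j,\pm)=1\pm\sigma_j\zeta$. The two flip probabilities in each pair become
\[
h_+=\frac{\vartheta h}{\vartheta h+1-h},\qquad h_-=\frac h{h+\vartheta(1-h)} .
\]
So $T\ge\frac14(\sqrt{h_+}-\sqrt h)^2\ge ch$, and $f_2(j,\pm)=\{1\pm\sigma_j(h_+-h_-)\}/(2J)$ with $h_+-h_-\le\vartheta h$. The same $\chi^2$ bound applies.

Now suppose $B\ge4n$, and take $J=\lfloor(B-1)/2\rfloor\ge n$. Use the ballast and one other row. Independently, each pair is heavy with probability $\varpi=\alpha n/(10J)$ and then has mass $1$ in each cell. Otherwise it is light and has mass $v=hn/J$ in each cell. The alternative tilts the light pairs by $1\pm\sigma_j\zeta$. With probability at least $1-\alpha/5$ there are at most $n/2$ heavy pairs, and then $\Lambda\le Cn$ and $T\ge cJv/n=ch$.

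Give the statistician Poisson counts from the entire untilted table, from which the panel can be simulated by thinning. Refreshment means are the masses of the actual table divided by $\kappa$. In the $\chi^2$ divergence for one pair, bound the denominator below by its heavy component. If $P_x$ denotes the Poisson$(x)$ probabilities, then $\sum P_xP_{x'}/P_y=\exp\{(x-y)(x'-y)/y\}$. The divergence is therefore at most
\[
\varpi^{-1}e^{2(1-v)^2}e^{2(1-v)^2/\kappa}\{\cosh(2v^2\zeta^2/\kappa)-1\}\le Cv^4/(\varpi\kappa^2).
\]
Its sum over the $J$ independent pairs is at most $Ch^4nn_r^2/J^2\le Ch^4/\eps_0^4$, which is small for small $c$.
\end{proof}

\subsection{The cost of rare rows}

Consider a row that is supported on one pair of columns. Let it have stayer mass $w$, retention $1/r$, and column probabilities $(1\pm\sigma)/2$. Under MAR, its contributions to the two stayer counts, the dropout count, and the two refreshment counts have means
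\[
x(w,r,\sigma)=w\Big(\frac{1+\sigma}2,\ \frac{1-\sigma}2,\ r-1,\ r\frac{1+\sigma}2,\ r\frac{1-\sigma}2\Big).
\]
A violation that moves only the refreshment distribution has direction $e=(0,0,0,\frac12,-\frac12)$. The key fact is that $e$ is the coefficient of $wr\sigma$ in $x(w,r,\sigma)$. For an integer $\bar K$, let
\[
\mathcal X=\{x(w,r,\sigma):\ 0\le w\le\bar K/(80\vartheta^2),\ \ \vartheta\le r\le\vartheta^2,\ \ |\sigma|\le1\}.
\]

\begin{lemma}\label{lem:mm}
There is $C_0=C_0(\eta)$ such that the following holds for all large $\bar K$ and $0<h\le1/(2C_0\bar K)$. Take either
\[
\varrho=\delta_{he},\ \ m=2C_0\bar Kh,\qquad\text{or}\qquad \varrho=\tfrac12(\delta_{he}+\delta_{-he}),\ \ m=2(C_0\bar Kh)^2 .
\]
Then there are nonnegative measures $\mathfrak m_0,\mathfrak m_1$ on $\mathcal X$ with $\int(1+\bar Kw)\,d(\mathfrak m_0+\mathfrak m_1)\le m$ such that $\delta_0+\mathfrak m_0$ and $\varrho+\mathfrak m_1$ have the same moments of total degree at most $\bar K$.
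\end{lemma}

The square in the second case produces the interaction term. A proportion $(\bar Kh)^2$ of pairs that have a rare row is enough to imitate a discrepancy of size $h$ in most pairs.

\begin{proposition}\label{prop:rare}
There is $c=c(\eta)$ with the following property. As $n\to\infty$, uniformly over $A\ge\sqrt n$, $B\le n^2$, $n_r\le n$ and all tests, the infimum of the power over AN laws with $T\ge c\min(1,\eps_1/\log n)$ is at most the size plus $o(1)$.
\end{proposition}

\begin{proof}
Here all constants depend only on $\eta$. Let $\bar K=\lceil3\log n\rceil$, give both samples intensity $\Lambda$, and let the ballast have mass $2n$. Choose the parameters as follows.
\begin{itemize}
\item If $A\le B$, use the second case of Lemma~\ref{lem:mm}, with $J=\lfloor(B-1)/2\rfloor$ and $h=\min\{\sqrt{A/B}/(2C_0\bar K),\,n/J\}$.
\item If $A>B$, use the first case, with $J=\min(A-2,n^2)$ and $h=\min\{1/(2C_0\bar K),\,n/J\}$. For now, allow $2J+1$ columns.
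\end{itemize}
In both cases $Jh\asymp n\min(1,\eps_1/\log n)$, and $Jh\ge c\sqrt n/\log n$.

\emph{The priors.} The measures $\delta_0+\mathfrak m_0$ and $\varrho+\mathfrak m_1$ have the same mass, which is at most $3/2$. Normalize them to probability measures $\Pi_0$ and $\Pi_1$. Under hypothesis $i$, draw a state for each pair of columns independently from $\Pi_i$.

Apart from the ballast, the table has a \emph{common row} with mass $v=h/(2\zeta)$ in each column $(j,\pm)$. A pair whose state $x(w,r,\sigma)$ comes from $\mathfrak m_i$ also receives a \emph{private row}, with masses $rw(1\pm\sigma)/2$ and retention $1/r$. Private rows get distinct labels, chosen uniformly at random from the remaining $A-2$. A pair whose state $\sigma_jhe$ comes from $\varrho$ has no private row and is tilted by $g(j,\pm)=1\pm\sigma_j\zeta$. Elsewhere $g=1$.

The law is MAR under $\Pi_0$ and AN under $\Pi_1$. Since $\bar g=1$ in every nonempty row, tilting shifts the refreshment means of a pair by $\pm\sigma_jh/2$. There are enough row labels with probability $1-o(1)$: if $A\le B$, the number of private rows is binomial with mean at most $Jm\le A/4$, and otherwise $J\le A-2$.

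\emph{Indistinguishability.} Reveal, for each pair, the three panel counts of its private row (zero if there is none) and its two refreshment counts. The data can be simulated from these by assigning random labels and adding the remaining counts, which are independent and have the same law under both hypotheses.

Given its state $x$, a pair has five independent Poisson counts with mean vector $\mu=x+(0,0,0,v,v)$. This vector is nonnegative, and $\|\mu\|_1\le\bar K/20$ for large $n$. Expand each Poisson probability $e^{-\|\mu\|_1}\mu^N/N!$ in powers of $\mu$. Terms of degree at most $\bar K$ have the same expectation under $\Pi_0$ and $\Pi_1$. Summed over $N$, the absolute values of the terms of degree $k$ total $(2\|\mu\|_1)^k/k!$. So the total variation distance for one pair is at most
\[
\sum_{k>\bar K}(\bar K/10)^k/k!\le3^{-\bar K}.
\]
For all pairs together it is at most $J3^{-\bar K}\le1/n$.

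\emph{Separation.} Under $\Pi_1$, the number $J'$ of tilted pairs is at least $J/2$ with probability $1-o(1)$. The private mass $rw$ of a pair has mean at most $Cm/\bar K\le Ch$ and is bounded by $\bar K$. By Chebyshev's inequality, the total mass outside the ballast is at most $CJh$ with probability $1-o(1)$. Then $\Lambda\le Cn$.

The tilted and untilted tables differ only outside the ballast, by at least $J'h$ in $\ell_1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sep}
\Lambda T\ge c(J'h)^2/(Jh)\ge cJh .
\end{equation}
This completes the case $A\le B$.

If $A>B$, merge all columns $(j,+)$ into column 1 and all others into column 2. This is a function of the data, and it preserves MAR. Under $\Pi_1$, the merged refreshment means differ from the column sums of the merged untilted table by $\pm J'h/2$.

These means are also produced by tilting the merged table with $g=(1+s,1-s)$ for some $s\in[0,\zeta]$. Indeed, the gain of column 1 is continuous in $s$ and nonnegative in every row, and at $s=\zeta$ the common row alone gains $Jh/2$. The merged data therefore come from an AN law with two columns. The ballast row is unchanged by this tilt, so \eqref{eq:sep} applies again.
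\end{proof}

\section{Longer panels}\label{sec:long}

Consider a fixed number $k+1$ of waves with variables $X_1,\dots,X_{k+1}$. Let $1=S_0\ge S_1\ge\dots\ge S_k$, where $X_{j+1}$ is observed if $S_j=1$. The refreshment sample is drawn in the last wave. Set $Z_1=(X_1,\dots,X_k)$, $Z_2=X_{k+1}$ and $S=S_k$, and maintain Assumption~\ref{ass}.

The null hypothesis is now sequential MAR: $\Pb(S_j=1\mid S_{j-1}=1,X_{1:k+1})$ depends only on $X_{1:j}$. Define $\Delta$ using
\[
t(b)=\sum_af(a,b)p(a,b)\prod_{j\le k}r_j(a),\qquad r_j(a)=\frac1{\Pb(S_j=1\mid S_{j-1}=1,X_{1:j}=a_{1:j})}.
\]
Then $\Delta=0$ under the null, and the alternatives are all laws with $\Delta\ge\eps$.

\begin{proposition}
Parts (i) and (ii) of Theorem~\ref{thm} hold for sequential MAR, with $A$ the number of possible histories $Z_1$ and with constants that also depend on $k$. In particular, if each wave has $B$ categories and $n_r\asymp n$, uniformly consistent testing is possible if and only if $B^k=o(n\log n)$.
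\end{proposition}

\begin{proof}
For the lower bound, let all attrition occur at the last step. For the upper bound, only Lemma~\ref{lem:ipw} needs to be extended. Use more folds, and reduce $\nu$ and $K$ by factors depending on $k$.

For each partial history $d=a_{1:j}$, let $\hat r_{j,d}=R_{j,d}h(N'_{j,d})$. Here $R_{j,d}$ and $N'_{j,d}$ count the units with $X_{1:j}=d$ that have $S_{j-1}=1$ and $S_j=1$, respectively, using separate folds for each $j$. Replace $\hat r_a$ by $\prod_j\hat r_{j,a_{1:j}}$.

We have $r_j\le1/\eta$, and $w_{j,d}=\E N'_{j,d}$ is at least $\sum_{a:a_{1:j}=d}w_a$. So \eqref{eq:r1} and \eqref{eq:r2} below apply to each factor, and their right sides are bounded by their values at $w_a$. The bias bound follows by multiplying the means.

Write $\bar x_a=\sum_bx_bw_{ab}$. The Efron--Stein and Cauchy--Schwarz inequalities give
\[
\Var\Big(\sum_a\bar x_a\hat r_a\Big)\le\sum_{j,d}w_{j,d}\Var(\hat r_{j,d})\sum_{a:a_{1:j}=d}\frac{\bar x_a^2}{w_a}\prod_{i\ne j}\E\hat r_{i,a_{1:i}}^2 .
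\]
Since $\bar x_a^2/w_a\le\sum_bx_b^2w_{ab}$, the variance bound of Lemma~\ref{lem:ipw} holds with $50^{kK}$ in place of $50^K$. The last assertion follows as in Corollary~\ref{cor}, with $A=B^k$.
\end{proof}

\section{Conclusion}\label{sec:con}

The size of the table limits what a refreshment sample can reveal about MAR. One limit comes from two-sample noise and can be relaxed by drawing more refreshment units. The other, $\sqrt{A(A+B)}/(n\log n)$, is the same for every $n_r\le n$ and is a property of the panel.

Two gaps remain. Inside the window \eqref{eq:window}, we determine the rate only up to $\sqrt{\log n}$. For $A<B<4n$, we have not determined the two-sample term in the Hellinger distance. The test was designed to establish the rate, and its constants and sample splitting have not been tuned for applications.

\section*{References}
{\small
Berrett, T. B. and R. J. Samworth (2023): ``Optimal nonparametric testing of missing completely at random and its connections to compatibility,'' \emph{Annals of Statistics}, 51.

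Bhattacharya, B. B. and G. Valiant (2015): ``Testing closeness with unequal sized samples,'' arXiv:1504.04599.

Canonne, C. L., A. Jain, G. Kamath, and J. Li (2022): ``The price of tolerance in distribution testing,'' \emph{COLT}.

Chan, S.-O., I. Diakonikolas, G. Valiant, and P. Valiant (2014): ``Optimal algorithms for testing closeness of discrete distributions,'' \emph{SODA}.

Deng, Y., D. S. Hillygus, J. P. Reiter, Y. Si, and S. Zheng (2013): ``Handling attrition in longitudinal studies: The case for refreshment samples,'' \emph{Statistical Science}, 28.

Diakonikolas, I. and D. M. Kane (2016): ``A new approach for testing properties of discrete distributions,'' \emph{FOCS}.

Franguridi, G. and A. Kapteyn (2026): ``Testing selection on observables in parametric models with refreshment samples,'' arXiv:2608.23508.

Hirano, K., G. W. Imbens, G. Ridder, and D. B. Rubin (2001): ``Combining panel data sets with attrition and refreshment samples,'' \emph{Econometrica}, 69.

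Ito, T. and S. Jeffery (2019): ``Approximate span programs,'' \emph{Algorithmica}, 81.

Last, G. and M. Penrose (2018): \emph{Lectures on the Poisson Process}, Cambridge University Press.

Paninski, L. (2008): ``A coincidence-based test for uniformity given very sparsely sampled discrete data,'' \emph{IEEE Transactions on Information Theory}, 54.

Robins, J. M. and Y. Ritov (1997): ``Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models,'' \emph{Statistics in Medicine}, 16.

Shah, R. D. and J. Peters (2020): ``The hardness of conditional independence testing and the generalised covariance measure,'' \emph{Annals of Statistics}, 48.

Simas, A. B., J. Wallin, and Z. Xiong (2026): ``A formulation of missing data models in two distribution spaces,'' arXiv:2612.38420.

Tan, J. and V. Syrgkanis (2026): ``CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference,'' arXiv:2607.22511.

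Wu, Y. and P. Yang (2016): ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' \emph{IEEE Transactions on Information Theory}, 62.

Wu, Y. and P. Yang (2019): ``Chebyshev polynomials, moment matching, and optimal estimation of the unseen,'' \emph{Annals of Statistics}, 47.

Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy (2024): ``Causal inference with high-dimensional discrete covariates,'' arXiv:2405.00118.
}

\appendix
\part*{Appendix}

\section{The corrected IPW estimator}

\begin{proof}[Proof of Lemma~\ref{lem:ipw}]
Rows with $w_a=0$ are empty and can be dropped. Let $N$ be Poisson$(w)$ and put $\mathcal R(w)=\E\ell(N)=e^{-w}Q(w)$.

On $[-1,1]$ we have $|\mathcal T_K|\le1$ and $|\mathcal T_K'|\le\mathcal T_K'(1)=K^2$. Hence $\ell(0)=1$, and $|Q(w)|\le\min\{1,2/(Kw)\}$ for $w\le2K$. For $w>2K$, we have $|\mathcal T_K(1-w/K)|\le(2w/K)^K\le e^w$. Thus $|\mathcal R(w)|\le3/(1+Kw)$ for all $w\ge0$.

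On the complex circle $|w|=K$, we have $|Q|\le2\cdot5^K$. Cauchy's estimate gives $|\ell(j)|\le2\cdot5^K$ for $j<K$, and $\ell(j)=0$ for $j\ge K$.

Shifting the summation index shows that $w\E h(N)=1-\mathcal R(w)$. With $r_a=1/\pi_a\le1/\eta$, we have $\E R_a=r_aw_a$, and so
\begin{equation}\label{eq:r1}
|\E\hat r_a-r_a|=r_a|\mathcal R(w_a)|\le C/(1+Kw_a).
\end{equation}
Since $\nu t(b)=\sum_ar_aw_{ab}$, this proves the bias bound.

Next write $h=h_0-h_1$ with $h_0(j)=1/(j+1)$. Then $\E h_0(N)^2\le C(1+w)^{-2}$. By the Poisson Poincar\'e inequality,
\[
\Var h_0(N)\le w\E\{h_0(N+1)-h_0(N)\}^2\le Cw(1+w)^{-4}.
\]
Also $\E h_1(N)^2\le4\cdot25^K\Pb(N<K)\le4\cdot50^Ke^{-w/2}$. The count $R_a$ is independent of $N_a'$ and has mean and variance at most $w_a/\eta$. Therefore
\begin{equation}\label{eq:r2}
\E\hat r_a^2+w_a\Var\hat r_a\le C\{1+50^K/(1+w_a)\}.
\end{equation}
Finally, by independence,
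\[
\Var\Big(\sum_bx_b\hat D_b\Big)=\sum_a\Big\{\E\hat r_a^2\sum_bx_b^2w_{ab}+\Var(\hat r_a)\Big(\sum_bx_bw_{ab}\Big)^2\Big\}+\kappa\nu\sum_bx_b^2f_2(b).
\]
Apply $(\sum_bx_bw_{ab})^2\le w_a\sum_bx_b^2w_{ab}$, the bound \eqref{eq:r2}, and $\nu f_2(b)\le w_{\cdot b}/\eta$.
\end{proof}

\section{The column weights}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
\emph{Step 1: the mean.} With its coefficients replaced by their absolute values, the series for $W$ is at most $\exp\{C\sqrt{L(\|v\|_1+\|w\|_1)}\}$. So $\hat W_b$ has all moments, and taking expectations term by term gives $W_b=W((w_{ab})_a,(w_a)_a;\lambda_b)$.

For $v,w\ge0$, the Schur complement formula gives
\begin{equation}\label{eq:res}
[(z+\mathsf M)^{-1}]_{00}=\frac1{z\{1+\lambda\sum_av_a/(z+w_a)\}}.
\end{equation}
The same formula holds for the positive semidefinite matrix with quadratic form $\sum_a(\sqrt{\lambda v_a}\,x_0-\sqrt{w_a}\,x_a)^2$. Let $\omega$ be the spectral measure of that matrix at coordinate $0$, a probability measure on $[0,\infty)$. Then \eqref{eq:res} equals $\int(z+x)^{-1}d\omega(x)$. Comparing expansions in $1/z$ shows that $W=\int\Phi\,d\omega$.

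For $x\ge0$ and $y=\sqrt{Lx}$, we have $\Phi(x)=(y-\sin y)/y^3\asymp1/(1+Lx)$. Taking $z=1/L$ in \eqref{eq:res} gives $W_b\asymp1/(1+\lambda_bs_b)$.

\emph{Step 2: a contour formula.} Let $u=\gamma+iy$ with $\gamma\ge1$. Then
\[
\Phi(-u^2)=\frac{\sinh(\sqrt Lu)-\sqrt Lu}{(\sqrt Lu)^3},\qquad |\Phi(-u^2)|\le\frac{2e^{\gamma\sqrt L}}{|u|^2}.
\]
For $x\ge0$, the function $\Phi(-u^2)u/(u^2+x)$ is odd, and its residues sum to $\Phi(x)$. Integrate it around the strip $|\operatorname{Re}u|\le\gamma$, average over $\omega$, and use \eqref{eq:res}. This yields
\begin{equation}\label{eq:cont}
W=\frac1\pi\int_{\mathbb R}\frac{\Phi(-u^2)}{\Psi}\,dy,\qquad \Psi=u+\lambda\sum_a\frac{v_au}{u^2+w_a}.
\end{equation}
Put $m_a=|u^2+w_a|=|u+i\sqrt{w_a}|\,|u-i\sqrt{w_a}|$, so that $m_a\ge\gamma\sqrt{1+w_a}$. A direct calculation gives
\[
\operatorname{Re}\Psi=\gamma(1+\Xi),\qquad \Xi=\lambda\sum_av_a\frac{|u|^2+w_a}{m_a^2}\ge0 .
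\]
In particular $|\Psi|\ge1$. Each derivative of $1/\Psi$ in $(v,w)$ is bounded in $y$, locally uniformly in $(v,w)$, so \eqref{eq:cont} may be differentiated under the integral sign.

\emph{Step 3: derivative bounds that do not depend on $A$.} For a function $F$ of $\mu=(v,w)$, define
\[
|F|_k=\frac1{k!}\Big(\sum_{i_1,\dots,i_k}\mu_{i_1}\cdots\mu_{i_k}\,|\partial_{i_1}\cdots\partial_{i_k}F(\mu)|^2\Big)^{1/2},\qquad
\|F\|=\sum_{k\ge0}\Big(\frac\gamma4\Big)^k|F|_k .
\]
By Leibniz's rule, and because symmetrizing a tensor does not increase its Euclidean norm, $\|FG\|\le\|F\|\,\|G\|$. Let $|F|_k'$ be the smaller quantity in which only derivatives in $w$ are taken. It has the same product property.

For $k\ge1$, the only nonzero derivatives of $\Psi$ of order $k$ are $\partial_{w_a}^k\Psi$ and $\partial_{v_a}\partial_{w_a}^{k-1}\Psi$. Therefore
\begin{align*}
|\Psi|_k&\le\lambda\sum_a\frac{v_a|u|w_a^{k/2}}{m_a^{k+1}}+\Big(\lambda^2\sum_a\frac{v_a|u|^2w_a^{k-1}}{m_a^{2k}}\Big)^{1/2}\\
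&\le\gamma^{1-k}\big(\Xi/2+\sqrt\Xi\big)\le\gamma^{-k}|\Psi| .
\end{align*}
The nonconstant part of the Taylor series of $\Psi$ thus has norm at most $|\Psi|/3$. The geometric series gives $\|1/\Psi\|\le3/(2|\Psi|)\le2$. Directly, $\|1/(u^2+w_a)\|\le2/m_a$.

Now
\[
\partial_{v_a}\frac1\Psi=-\frac{\lambda u}{\Psi^2(u^2+w_a)},\qquad
\partial_{w_a}\frac1\Psi=\frac{\lambda v_au}{\Psi^2(u^2+w_a)^2}.
\]
We also have
\[
\int\frac{dy}{|u|m_a}\le\frac C{(1+w_a)^{1/2}},\qquad \int\frac{dy}{|u|m_a^2}\le\frac C{(1+w_a)^{3/2}} .
\]
To see this, restrict to $y\ge0$ by symmetry and put $u'=u-i\sqrt{w_a}$. Then $m_a\ge\sqrt{1+w_a}\,|u'|$ and $|u|+|u'|\ge\sqrt{1+w_a}$, while $|u|^{-2}$ and $|u'|^{-2}$ have integrals at most $\pi$. The Cauchy--Schwarz inequality gives both bounds.

Substituting in \eqref{eq:cont}, we obtain for every $k\ge0$ and $\gamma\ge1$
\[
|\partial_{v_a}W|_k\le\frac{C\lambda\,e^{\gamma\sqrt L}(4/\gamma)^k}{(1+w_a)^{1/2}},\qquad
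|\partial_{w_a}W|_k'\le\frac{C\lambda v_a\,e^{\gamma\sqrt L}(4/\gamma)^k}{(1+w_a)^{3/2}} .
\]
Choose $\gamma=8\sqrt{k+1}$. Then $k!\,e^{2\gamma\sqrt L}(4/\gamma)^{2k}\le4^{-k}e^{k+1+64L}$, which is summable in $k$. Hence
\begin{equation}\label{eq:der}
\sum_kk!\,|\partial_{v_a}W|_k^2\le\frac{Ce^{64L}\lambda^2}{1+w_a},\qquad
\sum_kk!\,(|\partial_{w_a}W|_k')^2\le\frac{Ce^{64L}\lambda^2v_a^2}{(1+w_a)^3}.
\end{equation}

\emph{Step 4: the variance.} Let $\hat F$ be a function of independent Poisson counts that grows at most exponentially, and let $F(\mu)$ be its expectation when the means are $\mu$. Parseval's identity for Charlier polynomials (Last and Penrose, 2018, Chapter~18) states that
\[
\Var\hat F=\sum_{\mathbf j\ne0}\frac{\mu^{\mathbf j}}{\mathbf j!}\,(\partial^{\mathbf j}F)^2 .
\]
The multi-indices of order $k$ contribute $k!\,|F|_k^2$ to this sum. Apply the identity to $\sum_bx_b\hat W_b$, treating the means of the $N_{ab}$ and of the $N_a'$ as separate variables. We use $\mu^{\mathbf j}/\mathbf j!\le\mu_i\,\mu^{\mathbf j-e_i}/(\mathbf j-e_i)!$ whenever $j_i\ge1$.

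If $\mathbf j$ involves the mean of some $N_{ab}$, only $W_b$ contributes. By the first bound in \eqref{eq:der}, these terms total at most
\[
Ce^{64L}\sum_{a,b}x_b^2\lambda_b^2\frac{w_{ab}}{1+w_a}.
\]
The remaining terms involve only the means of the $N_a'$. By the second bound in \eqref{eq:der}, the triangle inequality and the Cauchy--Schwarz inequality, they total at most
\[
Ce^{64L}\sum_a\frac{w_a}{(1+w_a)^3}\Big(\sum_b|x_b|\lambda_bw_{ab}\Big)^2\le Ce^{64L}\sum_{a,b}x_b^2\lambda_b^2\frac{w_{ab}}{1+w_a}.
\]
Since $\sum_aw_{ab}/(1+w_a)\le s_b$, the proof is complete.
\end{proof}

\section{Moment matching}

\begin{proof}[Proof of Lemma~\ref{lem:mm}]
Let $P$ be a polynomial of degree at most $\bar K$ on $\mathbb R^5$ with $|P|\le1+\bar Kw$ on $\mathcal X$. Let $P_k$ be its homogeneous part of degree $k$. We first show that
\begin{equation}\label{eq:coef}
|P_k(e)|\le(C_0\bar K)^k,\qquad k\ge1 .
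\end{equation}
Fix $r,\sigma$ and put $q(w)=\{P(x(w,r,\sigma))-P(0)\}/w$. This polynomial is bounded by $3\bar K$ on $[1/\bar K,\ \bar K/(80\vartheta^2)]$.

By Bernstein's ellipse inequality, a polynomial of degree at most $\bar K$ that is bounded by $1$ on $[-1,1]$ is bounded by $\exp(C\bar K\sqrt s)$ on the disc $|z+1|\le s\le1$. When our interval is mapped to $[-1,1]$, the disc $|w|\le1/\bar K$ falls inside such a disc with $s\le C/\bar K^2$. So $|q|\le C\bar K$ there. Cauchy's estimate for the coefficient of $w^{k-1}$ in $q$ gives
\[
|P_k(x(1,r,\sigma))|\le C\bar K^k .
\]

The vector $x(1,r,\sigma)$ is affine in each of $r$ and $\sigma$, and its $r\sigma$ coefficient is $e$. Hence $P_k(x(1,r,\sigma))$ has degree at most $k$ in each variable, and its $r^k\sigma^k$ coefficient is $P_k(e)$. By Chebyshev's extremal theorem, a polynomial of degree at most $k$ that is bounded by $1$ on an interval of length $l$ has $k$th coefficient at most $(4/l)^k$ in absolute value. Applying this in $r$ and then in $\sigma$ proves \eqref{eq:coef}.

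Now
\[
\int P\,d\varrho-P(0)=\sum_{k\ge1}h^kP_k(e),
\]
with only even $k$ present in the symmetric case. Since $C_0\bar Kh\le1/2$, the bound \eqref{eq:coef} shows that this is at most $m$ in absolute value.

By scaling, $P\mapsto\int P\,d\varrho-P(0)$ is a well-defined linear functional of norm at most $m$ on the subspace of $C(\mathcal X)$ formed by the functions $P/(1+\bar Kw)$. The Hahn--Banach and Riesz theorems give a signed measure $\mathfrak m$ on $\mathcal X$ with
\[
\int(1+\bar Kw)\,d|\mathfrak m|\le m,\qquad \int P\,d\mathfrak m=\int P\,d\varrho-P(0)
\]
for all $P$ of degree at most $\bar K$. Take $\mathfrak m_0$ and $\mathfrak m_1$ to be its positive and negative parts.
\end{proof}

\end{document}
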